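# A short proof of local convergence for a one parameter Jarratt-type method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros, González and Khattri for a one parameter Jarratt-type method, with its radius, its four error estimates and its uniqueness ball. We assume an invertible derivative at the solution, a center-Lipschitz condition and a quadratic bound on the linearization error. The original theorem also assumes a bound on the derivative. That hypothesis, and the integral estimate built on it, are not needed, because the auxiliary point of the method is a convex combination of two points that are already controlled.

**Keywords:** Banach space; Jarratt's method; local convergence; radius of convergence

**Classification:** 65J15, 47J25

## 1. Introduction

Throughout, $\mathcal F:\mathbf D\to\mathbf Y$ is a Fréchet differentiable map from an open convex subset $\mathbf D$ of a Banach space $\mathbf X$ into a Banach space $\mathbf Y$. The open ball with center $q$ and radius $\rho$ is written $U(q,\rho)$. To approximate a solution $x^\star$ of

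$$\mathcal F(x)=0, \tag{1.1}$$

fix $\alpha\ne0$ and a starting point $x_0$, and iterate

$$\begin{cases}
y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\\
z_n=y_n+\frac13\mathcal F'(x_n)^{-1}\mathcal F(x_n),\\
H_n=\mathcal F'(x_n)^{-1}(\mathcal F'(z_n)-\mathcal F'(x_n)),\\
x_{n+1}=y_n-\frac{3\alpha}{4}\left(I+\frac32H_n\right)^{-1}H_n(y_n-x_n).
\end{cases} \tag{1.2}$$

For $\alpha=1$ this is Jarratt's method [8], which was studied in Banach spaces in [1].

Argyros, González and Khattri [5, Theorem 2.1] obtained a convergence ball for (1.2) from hypotheses on $\mathcal F$ and $\mathcal F'$ alone. Related analyses of Jarratt-type methods appear in [2]–[4], but we know of no other proof of this theorem. In addition to conditions (2.4)–(2.6) below, it assumes

$$\|\mathcal F'(x^\star)^{-1}\mathcal F'(x)\|\le\mathcal M,\qquad 1\le\mathcal M<3, \tag{1.3}$$

on a prescribed neighborhood $\mathbf D_0$ of $x^\star$. The proof in [5] treats $z_n$ as a perturbation of $y_n$. It writes the residual $\mathcal F(x_n)$ as an integral, bounds the integral by (1.3), and restricts the radius to keep $z_n$ in the ball. As noted in [5, Remarks 2.3], condition (1.3) always holds with $\mathcal M=2$, but that value then enters the radius and the estimates.

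We replace this whole part of the argument by the identity

$$z_n=\tfrac13x_n+\tfrac23y_n. \tag{1.4}$$

The identity is not new: $x_n+\frac23(y_n-x_n)$ is the usual way to write Jarratt's auxiliary point (see [1]). Our point is that it gives a better bound for $z_n$ than the one in [5], with no further information about $\mathcal F$. For uniqueness we use the direct estimate familiar from Newton's method [9], [7], instead of constructing and inverting an averaged derivative. The estimates for $y_n$, $H_n$ and $x_{n+1}$ follow [5] and are proved in full below.

Section 2 contains the theorem and its proof. Section 3 compares the resulting radii on two examples.

## 2. Local convergence analysis

Fix $\mathsf L_0,\mathsf L>0$. For $r\in[0,1/\mathsf L_0)$ put

$$g_1(r)=\frac{\mathsf Lr}{2(1-\mathsf L_0r)},$$

and let $g_2$ be any continuous function on this interval such that

$$g_2\ge\tfrac13+\tfrac23g_1. \tag{2.1}$$

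As in [5], put

$$g_3(r)=\frac{3\mathsf L_0(1+g_2(r))}{2(1-\mathsf L_0r)},\qquad g_4(r)=g_3(r)r,\qquad g_5=g_1+\frac{|\alpha|}{2}\,\frac{g_4}{1-g_4}\,(1+g_1),$$

where $g_5$ is defined when $g_4<1$. Let $r^\star\in(0,1/\mathsf L_0]$ be any number such that

$$g_2<1,\quad g_4<1,\quad g_5<1\qquad\text{on }[0,r^\star). \tag{2.2}$$

The choice made in [5] is

$$g_2(r)=g_1(r)+\frac{\mathcal M}{3(1-\mathsf L_0r)},\quad 1\le\mathcal M<3,\qquad r^\star=\min(r_2,r_5), \tag{2.3}$$

where $r_i$ is the smallest positive solution of $g_i(r)=1$. This choice satisfies (2.1), because $g_2\ge g_1+\frac13$. It also satisfies (2.2). Indeed, the three functions are continuous and start below $1$, while $g_2,g_4\to\infty$ at $1/\mathsf L_0$ and $g_5\to\infty$ at $r_4$, so the roots exist and $r_5<r_4$.

With the choice (2.3), the following result therefore contains all of [5, Theorem 2.1], without hypothesis (1.3).

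**Theorem 2.1.** *Let $x^\star\in\mathbf D$, put $\mathbf D_0=\mathbf D\cap U(x^\star,1/\mathsf L_0)$, and assume that*

$$\mathcal F(x^\star)=0\quad\text{and}\quad\mathcal F'(x^\star)\text{ has a bounded inverse}, \tag{2.4}$$

$$\|\mathcal F'(x^\star)^{-1}(\mathcal F'(x)-\mathcal F'(x^\star))\|\le\mathsf L_0\|x-x^\star\|\qquad(x\in\mathbf D), \tag{2.5}$$

$$\|\mathcal F'(x^\star)^{-1}(\mathcal F(x)-\mathcal F'(x)(x-x^\star))\|\le\tfrac{\mathsf L}{2}\|x-x^\star\|^2\qquad(x\in\mathbf D_0). \tag{2.6}$$

*Let $g_2$ and $r^\star$ be as in (2.1) and (2.2), with $U(x^\star,r^\star)\subseteq\mathbf D$. For every $x_0\in U(x^\star,r^\star)$, the iterates (1.2) exist, stay in this ball and tend to $x^\star$. Writing $e_n=\|x_n-x^\star\|$, we have for all $n\ge0$*

$$\|y_n-x^\star\|\le g_1(e_n)e_n\le e_n<r^\star, \tag{2.7}$$

$$\|z_n-x^\star\|\le g_2(e_n)e_n\le e_n, \tag{2.8}$$

$$\tfrac32\|H_n\|\le g_3(e_n)e_n<1, \tag{2.9}$$

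$$e_{n+1}\le g_5(e_n)e_n\le e_n. \tag{2.10}$$

*In addition, $\mathcal F$ has no zero other than $x^\star$ in $\mathbf D\cap U(x^\star,T)$ whenever $0<T\le2/\mathsf L_0$.*

We use two textbook facts.

- *Banach's lemma.* If $K$ is a bounded operator on $\mathbf X$ with $\|K\|\le q<1$, then $I+K$ is invertible and $\|(I+K)^{-1}\|\le1/(1-q)$.
- *The mean value inequality* [6, (8.5.1)]. If $\varphi:[0,1]\to\mathbf X$ and $\psi:[0,1]\to\mathbb R$ are differentiable and $\|\varphi'\|\le\psi'$, then $\|\varphi(1)-\varphi(0)\|\le\psi(1)-\psi(0)$.

**Proof:** Replacing $\mathcal F$ by $\mathcal F'(x^\star)^{-1}\mathcal F(x^\star+\cdot\,)$ translates the points in (1.2) and leaves $H_n$ unchanged. We may thus assume $x^\star=0$ and $\mathcal F'(0)=I$.

Suppose that $x=x_n$ has norm $r<r^\star$. Drop the index $n$, put $K=\frac32H$, and evaluate every $g_i$ at $r$. Note that $g_1\le g_5<1$. By (2.5) and Banach's lemma, $\mathcal F'(x)$ is invertible and $\|\mathcal F'(x)^{-1}\|\le1/(1-\mathsf L_0r)$. Now (2.6), (1.4) and (2.5) give, in turn,

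$$\begin{aligned}
\|y\|&=\|\mathcal F'(x)^{-1}(\mathcal F'(x)x-\mathcal F(x))\|\le g_1r\le r,\\
\|z\|&\le\tfrac13r+\tfrac23g_1r\le g_2r\le r\qquad(\text{so }z\in\mathbf D),\\
\|K\|&\le\frac{3\mathsf L_0(\|z\|+r)}{2(1-\mathsf L_0r)}\le g_4<1.
\end{aligned}$$

By Banach's lemma, $x_{n+1}=y-\frac\alpha2(I+K)^{-1}K(y-x)$ exists and

$$\|x_{n+1}\|\le g_1r+\frac{|\alpha|}{2}\,\frac{g_4}{1-g_4}\,(g_1r+r)=g_5r\le r.$$

Induction gives (2.7)–(2.10) for all $n$. Hence $e_{n+1}\le ce_n$ with $c=\max_{[0,e_0]}g_5<1$, and $x_n\to0$.

Finally, let $v\in\mathbf D$ be a zero of $\mathcal F$. By (2.5), the function $\varphi(t)=tv-\mathcal F(tv)$ satisfies $\|\varphi'(t)\|\le\mathsf L_0t\|v\|^2$ on $[0,1]$. The mean value inequality gives

$$\|v\|=\|\varphi(1)-\varphi(0)\|\le\tfrac12\mathsf L_0\|v\|^2,$$

so $v=0$ or $\|v\|\ge2/\mathsf L_0$. $\square$

**Remarks 2.2.**

1. Four ingredients of the proof in [5] are not used: hypothesis (1.3), the integral estimate of the residual, the monotonicity of $g_5$, and the construction and inversion of the operator-valued integral $\int_0^1\mathcal F'(x^\star+\theta(v-x^\star))\,d\theta$. In particular, one may take $\mathcal M=1$ in (2.3) even when (1.3) fails for that value.

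2. The smallest choice allowed by (2.1) is $g_2=\frac13+\frac23g_1$. For it, $g_2<1$ follows from $g_1\le g_5<1$. Thus $r_2$ disappears along with $\mathcal M$, and we may take $r^\star=r_5$, provided that this ball lies in $\mathbf D$. For $r>0$ this $g_2$ is strictly smaller than the one in (2.3), and hence so are $g_4$ and $g_5$, up to and including the radius in (2.3). The new radius is therefore strictly larger, for every $\mathcal M\in[1,3)$.

3. If (1.3) does hold on $\mathbf D_0$, then the mean value inequality gives $\|y-x\|\le\mathcal Mr/(1-\mathsf L_0r)$ in the proof above. The factor $1+g_1$ in $g_5$ may then be replaced by $\mathcal M/(1-\mathsf L_0r)$. With $g_2$ as in (2.3), this yields the variant [5, Theorem 2.2].

## 3. Numerical examples

In both examples $\alpha=1$ and $\mathsf L=\mathsf L_0$. With $u=g_1(r)$ we have $\mathsf L_0r=2u/(1+2u)$ and $g_4=3u(1+g_2)$. The equation $g_5=1$ becomes $(3-u)g_4=2(1-u)$.

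**Example 3.1.** Let $\mathcal F(x)=x-x^2/2$ on $\mathbf D=\mathbb R$, with $x^\star=0$ and $\mathsf L_0=\mathsf L=1$. The least constant for which (1.3) holds on $\mathbf D_0=(-1,1)$ is $\mathcal M=2$. The first row of Table 1 is the corresponding radius of [5]. The other two rows come from Remarks 2.2.

| Choice of $g_2$ | Equation for $u$ | $r^\star$ |
|---|---|---|
| (2.3) with $\mathcal M=2$ | $7u^3-16u^2-17u+2=0$ | $0.1767\ldots$ |
| (2.3) with $\mathcal M=1$ | $5u^3-11u^2-14u+2=0$ | $0.2067\ldots$ |
| $\frac13+\frac23g_1$ | $u^3-u^2-7u+1=0$ | $0.2192\ldots$ |

Table 1. Guaranteed radii for $\mathcal F(x)=x-x^2/2$.

The second zero $x=2$ shows that the uniqueness radius $2/\mathsf L_0$ cannot be increased.

**Example 3.2.** For $f(x)=x^3\ln x^2+x^5-x^4$ and $x^\star=1$, the constants $\mathsf L_0=\mathsf L=96.662907$ and $\mathcal M=1.0631$ of [5, Example 3.1] give the radius $0.002116\ldots$. With the same $\mathsf L_0$ and $\mathsf L$, and without computing $\mathcal M$, the choice $g_2=\frac13+\frac23g_1$ gives $0.002268\ldots$.
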